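# HOW EARLY CAN TOKEN COST BE FORECAST? SHARP LIMITS FOR LOSS CURVES AND SPECTRA IN A GAUSSIAN POWER-LAW MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many tokens must be observed to forecast the token cost of a training run. The model is one-pass mini-batch SGD, with a fixed stable step size and batch size, on fixed Gaussian features with noiseless scalar labels. The feature eigenvalues are of order $k^{-q}$ and the target energies are of order $k^{-p}$ on average, where $q>1$ and $1<p<q+1$. Let the cost be of order $N\to\infty$, and fix a small relative error $\delta$. Up to constant factors, a forecast from the mean loss curve, known to polynomial precision, needs $N\log(1/\delta)/\log N$ tokens. A forecast from the sample activation eigenvalues and the gradient energy along their eigenvectors needs $(N\log(1/\delta)/\log^2N)^{1/q}$ tokens. No other statistic of the tokens improves this order, even if the population eigenvalues are known. Knowing the population eigenvectors as well lowers it to $\delta^{-1/p}N^{(1-1/(2p))/q}$. The main tool is a moment-matching theorem for Gaussian samples in an unknown eigenbasis.

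## 1 INTRODUCTION

Hyperparameter sweeps are expensive because the number of tokens a run needs is known only when the run ends. Anonymous (2027) report that internal spectra can anticipate this number. In their modded-NanoGPT experiments, an early activation tail exponent orders batch sizes by token cost with Spearman correlation 0.970, against 0.212 for the early loss (see also Liu et al., 2026). They explain the effect in a kernel model whose observables are exact population values.

Such a model cannot say how early a forecast becomes possible, since exact loss values on any initial interval already determine the whole analytic curve. Three questions remain. How many tokens does a forecast need? Do spectra beat every use of the loss curve, or only its current value? Could a better internal diagnostic beat the spectra?

We answer all three for SGD on fixed Gaussian features with noiseless labels, in the power-law class of Section 2. Table 1 gives the answer. Loss curves require a fraction of order $1/\log N$ of the run, whereas spectra require a polynomially small fraction. No diagnostic computed from the tokens can do with a smaller order of tokens than the spectra.

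Table 1: **Tokens necessary and sufficient to forecast a cost of order $N$ to relative error $\delta$**, up to constants, under the assumptions of Theorem 1.

| The forecaster observes | Tokens |
|---|---|
| The mean loss curve, to polynomial precision | $N\log(1/\delta)/\log N$ |
| Sample activation eigenvalues and gradient energies | $(N\log(1/\delta)/\log^2N)^{1/q}$ |
| All features and labels, with or without the population eigenvalues | $(N\log(1/\delta)/\log^2N)^{1/q}$ |
| All features and labels, and the population covariance | $\delta^{-1/p}N^{(1-1/(2p))/q}$ |

The central step is the converse in the third row, which must cover every function of the sample. We show that $n$ tokens cannot distinguish two targets that differ only on sufficiently weak modes and share about $\log n$ spectral moments there.

**Related work.** The loss asymptotics of SGD under power laws are known (Velikanov et al., 2023; Paquette et al., 2024). So is the approximation of population resolvents by sample resolvents (Jacot et al., 2020; Wei et al., 2022; Cheng & Montanari, 2024), which accounts for the exponent $1/q$ in our upper bound. Lemmas 5 and 7 are versions of these facts, proved in the form we need.

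Brown & Grabovsky (2024) quantify the instability of extrapolating completely monotone functions. The preprint arXiv:2612.50236 does so for a population ridge curve known up to a uniform error. Their exponents point to the scales $\log n$ and $\log^2 n$, respectively. A limit on extrapolating one curve, however, does not limit what else can be computed from a sample.

The closest statistical work estimates the explained variance of a regression from few samples (Dicker, 2014; Verzelen & Gassiat, 2018; Kong & Valiant, 2018). It already separates known from unknown covariance, and we borrow its U-statistic. Our target is instead the time at which SGD reaches a vanishing loss. Polynomial approximation and moment matching give the $n\log n$ horizon for unseen species (Orlitsky et al., 2016), and Fanizza et al. (2026) use Haar-invariant ensembles for lower bounds on quantum spectrum estimation.

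## 2 FRAMEWORK

### 2.1 Task and optimizer

A *task* consists of orthonormal vectors $v_k\in\ell^2$, summable eigenvalues $\lambda_k>0$, and square-summable coefficients $\beta_k$, for $k\ge1$. A *token* is an independent copy of
$$\phi=\sum_k\sqrt{\lambda_k}\,z_kv_k,\qquad y=\sum_k\beta_kz_k,\qquad z_k\ \text{i.i.d. }\mathcal N(0,1).$$
We write $H$ for the covariance of the activation vector $\phi$.

Fix $q>1$, $1<p<q+1$ and $A>1$, and put $\zeta=(p-1)/q\in(0,1)$. The class $\mathcal P$ contains the tasks with
$$A^{-1}\le k^q\lambda_k\le A\quad(k\ge1),\qquad A^{-1}\le\frac{\sum_{2^j\le k<2^{j+1}}\beta_k^2}{\sum_{2^j\le k<2^{j+1}}k^{-p}}\le A\quad(j\ge0).$$
The constant $A$ may be arbitrarily close to one.

We train a linear readout of $\phi$ from zero by SGD on half the squared error. Each step has size $\gamma$ and averages $B$ fresh tokens. Let $\ell_s$ be the expected squared test error after $s$ steps, and let
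$$\chi=\sum_k\frac{\gamma\lambda_k}{2B-(B+1)\gamma\lambda_k}.$$
We call $(\gamma,B)$ *stable* if the denominators are positive and $\chi<1$ when $\lambda_k=Ak^{-q}$. The *token cost* of the target loss $N^{-\zeta}$ is
$$T=B\min\{s:\ell_s\le N^{-\zeta}\}.$$
Every task in $\mathcal P$ has $T\asymp N$. The forecaster must therefore find the constant factor, which is also what a comparison of token efficiencies measures.

### 2.2 Spectral diagnostics

From $n$ tokens, form the sample activation covariance and the mean gradient at initialization,
$$\hat H=\frac1n\sum_i\phi_i\phi_i^\top,\qquad \bar g=-\frac1n\sum_iy_i\phi_i.$$
Let $(\hat\lambda_i,\hat v_i)_{i\le n}$ be the nonzero eigenpairs of $\hat H$. The *spectral probe* consists of the $2n$ numbers $\hat\lambda_i$ and $\hat e_i=\langle\bar g,\hat v_i\rangle^2$. Unlike a fitted tail exponent, it pairs each eigenvalue with a gradient energy.

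**Forecasting protocol.** A forecast $\hat T$ is *$\delta$-accurate* if $|\hat T/T-1|\le\delta$. The forecaster knows $p,q,A,\gamma,B,N$. We ask for the least $n$ at which some forecaster is $\delta$-accurate with probability at least $2/3$ on every task in $\mathcal P$. There are four versions:

- $n_{\rm loss}$: it sees $\ell_s$ for all $sB\le n$, each with an arbitrary error of size at most $N^{-a}$, for a fixed $a>\zeta$.
- $n_{\rm spec}$: it sees the spectral probe of $n$ tokens.
- $n_{\rm data}$: it sees $n$ tokens in full.
- $n_{\rm cov}$: it sees $n$ tokens and $H$.

The third version includes every checkpoint, activation spectrum and per-sample gradient spectrum obtainable from $n$ tokens in total. The fourth allows unlimited unlabeled data.

## 3 SPECTRA FORECAST POLYNOMIALLY EARLIER THAN THE LOSS

**Theorem 1 (Tokens needed for a forecast).** *Fix $q>1$, $1<p<q+1$, $A>1$, $a>\zeta$ and a stable $(\gamma,B)$. There is $\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $N\ge N_0(\delta)$:*

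*(i)* $\displaystyle n_{\rm loss}\asymp\frac{N\log(1/\delta)}{\log N}$;

*(ii)* $\displaystyle n_{\rm spec}\asymp n_{\rm data}\asymp\Big(\frac{N\log(1/\delta)}{\log^2N}\Big)^{1/q}$;

*(iii)* $\displaystyle n_{\rm cov}\asymp\delta^{-1/p}N^{(1-1/(2p))/q}$.

*The implied constants do not depend on $\delta$ or $N$. The lower bounds hold even if $\lambda_k=k^{-q}$ exactly. Those in (i) and (ii) hold even if, in addition, $A^{-1}\le k^p\beta_k^2\le A$ for every $k$.*

**Ranking can be as hard as forecasting.** A sweep needs only the order of its runs. For closely matched configurations, this saves nothing.

**Corollary 2.** *In the setting of Theorem 1, let $(\gamma_1,B_1)$ and $(\gamma_2,B_2)$ be stable. Suppose that for $\lambda_k=k^{-q}$ they have $\chi_1<\chi_2$ and equal values of $(B_i/\gamma_i)(1-\chi_i)^{-1/\zeta}$, so that they tie asymptotically on the exact power law. Consider identifying the cheaper configuration, with probability $2/3$, on every task where the costs differ by a factor of at least $1+\delta$. The number of tokens required has order (i) from the two loss curves, and order (ii) from the probe or the full tokens.*

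## 4 WHY $n$ TOKENS SEE AHEAD TO TIME $n^q\log^2n$

Part (ii) follows from two results that assume Gaussian features but no power law. Proofs are in the appendix. Define
$$\mathcal E(t)=\sum_k\beta_k^2e^{-t\lambda_k},\qquad \mathcal F(t)=\sum_k\frac{\beta_k^2}{1+t\lambda_k},\qquad g(\kappa)=\sum_k\frac{\beta_k^2}{\kappa+\lambda_k}.$$
The curve $\mathcal E$ is the gradient-flow loss. On $\mathcal P$ we have $\ell_s\sim\mathcal E(2\gamma s)/(1-\chi)$ and $\mathcal F\asymp\mathcal E$.

**What the probe reveals.** The probe estimates $g(\kappa)$ by
$$\hat g(\kappa)=\sum_i\frac{\hat e_i}{\hat\lambda_i(\hat\lambda_i+\xi)},\qquad\text{where }\xi>0\text{ solves }\ \frac1n\sum_i\frac1{\hat\lambda_i+\xi}=\frac1\kappa. \tag{1}$$
We set $\hat g=0$ if there is no solution. On $\mathcal P$ this works down to $\kappa\asymp n^{-q}$. Polynomial extrapolation then gains a factor $\log^2n$.

**Theorem 3 (Forecast for any spectrum).** *There are absolute constants $c,C>0$ with the following property. Take any task and any $\kappa$ with $\sum_k\min(1,\lambda_k/\kappa)\le n/16$. An explicit linear combination $\hat{\mathcal E}(t)$ of $O(\log n)$ values of $\hat g$, with coefficients depending only on $n,\kappa,t$, satisfies*
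$$|\hat{\mathcal E}(t)-\mathcal E(t)|\le C\Big[\exp\Big(-\frac{c\log^2n}{\kappa t}\Big)+\frac1{\kappa t}\Big]\mathcal F(t)$$
*simultaneously for $8\le\kappa t\le c\log^2n$, with probability at least $1-Cn^{-1/3}$.*

**What no diagnostic reveals.** A reservoir of order $n$ stronger modes masks the weaker ones.

**Theorem 4 (Matched moments are invisible).** *There are absolute integers $C_0,n_0$ such that the following holds for $n\ge n_0$. Fix the eigenvalues and a level $\lambda_0>0$. Let $\mathcal R$ be a set of $C_0n+1$ modes with $\lambda_k\in[\lambda_0,2\lambda_0]$. Let $\mathcal S$ be a disjoint finite set of modes with $\lambda_k\le\lambda_0$. Suppose that $\beta$ and $\tilde\beta$ agree outside $\mathcal S$ and*
$$\sum_{k\in\mathcal S}(\beta_k^2-\tilde\beta_k^2)\lambda_k^j=0,\qquad 0\le j\le\lceil\log n\rceil.$$
*Let $(v_k)_{k\in\mathcal R\cup\mathcal S}$ be a Haar-random orthonormal basis of a fixed subspace, with the other $v_k$ fixed. Then the laws of $n$ tokens under the two targets are within total variation distance $1/n$.*

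To apply this theorem, we move target energy among modes with eigenvalues near $\lambda_*,4\lambda_*,\dots,m^2\lambda_*$, where $m\asymp\log N$ and $\lambda_*$ is roughly $1/N$. We arrange that the change in $\mathcal E$ is proportional to the density of a sum of exponential waiting times with these rates. This density is flat to order $m$ at zero, so the moments match, yet it is substantial at time $N$. The change stays hidden as long as $m^2\lambda_*\lesssim n^{-q}$, which is the threshold in (ii).

## 5 CONCLUSION

In the Gaussian power-law model, spectra forecast token cost polynomially earlier than any reading of the mean loss curve at polynomial precision. They are also optimal, up to constant factors, among all diagnostics of the observed tokens. Knowing the population eigenvalues does not improve the order, while knowing the eigenvectors does.

The features are fixed and Gaussian, so the results cover neither feature learning nor the Fourier features of the cyclic task in Anonymous (2027). Labels are noiseless and scalar, the batch size does not grow with $N$, and the loss exponent $\zeta$ is below one. We count tokens rather than computation, and the constants are not optimized.

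## APPENDIX

Appendix A reduces SGD to the curve $\mathcal E$. Appendices B and C prove Theorems 3 and 4, and their constants are absolute. Appendix D proves Theorem 1 and Corollary 2. In Appendices A and D, constants may depend on $p,q,A,a,\gamma,B$, and $o(1)$ refers to $N\to\infty$ with $\delta$ fixed, uniformly over $\mathcal P$.

## A FROM SGD TO THE GRADIENT-FLOW CURVE

**Lemma 5.** *Uniformly over $\mathcal P$ and $t,s\ge1$,*
$$\mathcal E(t)\asymp-t\mathcal E'(t)\asymp\mathcal F(t)\asymp t^{-\zeta},\qquad \ell_s=\frac{\mathcal E(2\gamma s)}{1-\chi}+O(s^{-\zeta-c}).$$

*Proof.* Since $0<p-1<q$, summing over dyadic blocks gives
$$\mathcal F(t)\le C\sum_j2^{j(1-p)}\min(1,2^{jq}/t)\le Ct^{-\zeta}.$$
Both $e^{-x}$ and $xe^{-x}$ are at most $C/(1+x)$, which gives the other upper bounds. The block containing $t^{1/q}$ gives the lower bounds.

Put $r(\lambda)=(1-\gamma\lambda)^2+\gamma^2\lambda^2/B$. By the Gaussian fourth-moment formula, a step multiplies the mean squared error in mode $k$ by $r(\lambda_k)$ and adds $\gamma^2\lambda_k^2\ell_s/B$. Hence
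$$\ell_s=f_s+\sum_{j=1}^s\pi_j\ell_{s-j},\qquad f_s=\sum_k\beta_k^2r(\lambda_k)^s,\qquad \pi_j=\frac{\gamma^2}B\sum_k\lambda_k^2r(\lambda_k)^{j-1}, \tag{2}$$
and $\sum_j\pi_j=\chi$. Stability gives $0<r(\lambda_k)\le e^{-c\lambda_k}$, so $\pi_j\le Cj^{-2+1/q}$. It also gives $|r(\lambda_k)^s-e^{-2\gamma s\lambda_k}|\le Cs\lambda_k^2e^{-cs\lambda_k}$, so $f_s=\mathcal E(2\gamma s)+O(s^{-1-\zeta})$.

Suppose $|u_s|\le C(1+s)^{-\sigma}$ and $|u_s-u_{s+1}|\le C(1+s)^{-1-\sigma}$, with $0<\sigma<1$. Splitting the sum at $j=s/2$ shows that
$$\Big|\sum_{j\le s}\pi_ju_{s-j}-\chi u_s\Big|\le C(1+s)^{-\sigma-(1-1/q)}. \tag{3}$$
This applies to $f_s$ with $\sigma=\zeta$. Therefore $\Delta_s=\ell_s-f_s/(1-\chi)$ satisfies
$$\Delta_s=\sum_{j\le s}\pi_j\Delta_{s-j}+O\big((1+s)^{-\zeta-1+1/q}\big).$$
Fix $\zeta<\sigma<\min(1,\zeta+1-1/q)$ and let $u_s=(1+s)^{-\sigma}$. By (3), $\sum_{j\le s}\pi_ju_{s-j}\le\frac{1+\chi}2u_s$ for large $s$. Induction gives $|\Delta_s|\le Cu_s$. □

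Let $t_*$ solve $\mathcal E(t_*)=(1-\chi)N^{-\zeta}$. Since $\ell_s\ge f_s$ and $f_s$ decreases, the target is not reached in a bounded number of steps. Lemma 5 therefore gives $T=(1+o(1))Bt_*/(2\gamma)$. Choose $\mathcal I=[N/C,CN]$ to contain $[t_*/2,2t_*]$ for every task. The logarithmic derivative of $\mathcal E$ in $\log t$ is bounded above and below in magnitude. For small $\delta$ and large $N$, this has two consequences.

- **(U)** An estimate of $\mathcal E/(1-\chi)$ with relative error at most $c\delta$, on a grid in $\mathcal I$ of spacing $o(N)$, gives a $\delta$-accurate forecast through its first crossing of $N^{-\zeta}$.
- **(L)** If two tasks have the same eigenvalues and $\tilde{\mathcal E}-\mathcal E\ge C\delta N^{-\zeta}$ on $\mathcal I$, then no number is $\delta$-accurate for both.

## B THE SPECTRAL FORECAST

The first lemma is a weighted form of the approximation of Newman & Rivlin (1976). Its random-walk proof follows Sachdeva & Vishnoi (2014).

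**Lemma 6.** *For positive integers $\nu\le m^2$, there is a polynomial $\mathsf p(w)=\sum_{j\le2m}\mathsf p_jw^j$ with $\sum_j|\mathsf p_j|\le9^m$ and*
$$|w^{2\nu}-\mathsf p(w)|\le\frac{Ce^{-m^2/(8\nu)}}{1+\nu(1-w)},\qquad0\le w\le1.$$

*Proof.* Let $w=\cos\vartheta$, and let $S$ be a sum of $\nu$ independent random signs. Then $w^\nu=\mathbb E\cos(S\vartheta)$. The truncation $\mathsf q(w)=\mathbb E[\cos(S\vartheta);|S|\le m]$ combines Chebyshev polynomials of degree at most $m$. Its coefficients have absolute sum at most $3^m$.

Hoeffding's inequality bounds the remainder by $2e^{-m^2/(2\nu)}$. Abel summation also bounds it by $2\mathbb P(S=j_0)/\sin\vartheta$, where $j_0$ is the first integer above $m$ with the parity of $\nu$. By unimodality, $\mathbb P(S=j_0)\le(4/m)\mathbb P(S\ge m/2)$. Since $m^2\sin^2\vartheta\ge\nu(1-w)$,
$$|w^\nu-\mathsf q(w)|\le Ce^{-m^2/(8\nu)}(1+\nu(1-w))^{-1/2}.$$
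Also $w^\nu\le(1+\nu(1-w))^{-1/2}$. Take $\mathsf p=\mathsf q^2$ and factor the difference of squares. □

**Lemma 7.** *If $\sum_k\min(1,\lambda_k/\kappa)\le n/8$, then $|\hat g(\kappa)-g(\kappa)|\le n^{-1/4}g(\kappa)$ with probability at least $1-Cn^{-1/2}$.*

*Proof.* Let $z_k,y\in\mathbb R^n$ collect the values over the $n$ tokens. Put $G=\sum_k\lambda_kz_kz_k^\top$ and $R(x)=(G+x)^{-1}$. Then (1) reads $\hat g=y^\top R(\hat x)y$, where $\operatorname{tr}R(\hat x)=1/\kappa$.

*A deterministic shift.* At most $n/8$ eigenvalues exceed $\kappa$, and the others sum to at most $n\kappa/8$. Take an orthonormal basis $(u_i)$ of the complement of the columns with $\lambda_k>\kappa$, depending only on those columns. Jensen's inequality gives
$$\mathbb E\operatorname{tr}R(x)\ge\sum_i\frac1{x+\mathbb E\,u_i^\top Gu_i}\ge\frac{7n/8}{x+n\kappa/8}.$$
Also $\operatorname{tr}R(x)\le n/x$. Hence $\mathbb E\operatorname{tr}R(x)=1/\kappa$ for some $x\in[3n\kappa/4,n\kappa]$, which we fix. By interlacing, deleting a token changes the trace by at most $1/x$. The Efron–Stein inequality then gives $\mathbb E(\kappa\operatorname{tr}R-1)^2\le C/n$.

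*Two modes at a time.* For $k\ne l$, let $Z=[z_k,z_l]$ and $\Lambda=\operatorname{diag}(\lambda_k,\lambda_l)$. Let $R_-$ be the resolvent without these two modes, and put $V=Z^\top R_-Z$. The matrix $R_-$ is independent of $Z$, with $\|R_-\|_F^2\le n/x^2$ and $|\operatorname{tr}R_--\operatorname{tr}R|\le2/x$. Thus $\eta=\|\kappa V-I\|$ has $\mathbb E\eta^2\le C/n$.

By the Woodbury identity, $Z^\top RZ=(\Lambda+V^{-1})^{-1}$. This lies between $(1-\eta)(\Lambda+\kappa)^{-1}$ and $(1+\eta)(\Lambda+\kappa)^{-1}$. Therefore
$$X_{kl}=\sqrt{(\lambda_k+\kappa)(\lambda_l+\kappa)}\;z_k^\top Rz_l-\mathbf 1_{k=l}$$
satisfies $\mathbb EX_{kl}^2\le C/n$ for all $k,l$.

*Summation.* Changing the sign of a column preserves $G$, so the variables $X_{kl}$ with $k<l$ are orthogonal in $L^2$. With $\alpha_k=\beta_k/\sqrt{\lambda_k+\kappa}$, we have $y^\top Ry-g=\sum_{k,l}\alpha_k\alpha_lX_{kl}$ and $\sum_k\alpha_k^2=g$. Orthogonality off the diagonal and the triangle inequality on it give $\mathbb E(y^\top Ry-g)^2\le Cg^2/n$. Infinite sums follow by truncating $\beta$ and applying Fatou's lemma.

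Finally, $1/\operatorname{tr}R(x)$ has derivative $\operatorname{tr}R^2/(\operatorname{tr}R)^2\ge1/n$. If $\eta'=|\kappa\operatorname{tr}R(x)-1|$ is small, then $\hat x$ exists and $|\hat x/x-1|\le C\eta'$. Replacing $x$ by $\hat x$ changes the quadratic form by a factor $1+O(\eta')$. Chebyshev's inequality finishes the proof. □

*Proof of Theorem 3.* Put $x_k=\lambda_k/\kappa$ and $w_k=1/(1+x_k)$, and consider
$$\Gamma(s)=\kappa g(\kappa(1-s))=\sum_k\frac{\beta_k^2}{1+x_k-s}=\sum_{j\ge0}M_js^j,\qquad M_j=\sum_k\beta_k^2w_k^{j+1}.$$
Let $r=\lfloor(\log n)/10\rfloor$, and let $s_0,\dots,s_r$ be equally spaced from $-1/4$ to $1/4$. By Lemma 7, with probability at least $1-Cn^{-1/3}$, formula (1) estimates every $\Gamma(s_i)$ to relative error $n^{-1/4}$. Let $\sum_j\hat M_js^j$ be the polynomial of degree at most $r$ that interpolates these estimates.

The interpolation error of $(1+x-s)^{-1}$ is exactly
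$$\frac1{1+x-s}\prod_i\frac{s-s_i}{1+x-s_i}.$$
On the disk $|s|\le1/4$, each factor of the product has modulus at most $2/3$. On the same disk, the Lagrange basis polynomials have absolute sum at most $(2r)^r/r!\le(2e)^r$. The total error there is at most
$$C\big[(2/3)^r+(2e)^rn^{-1/4}\big]M_0\le Cn^{-1/25}M_0.$$
Cauchy's estimate gives $|\hat M_j-M_j|\le C4^jn^{-1/25}M_0$.

Let $\tau=\kappa t$, $\nu=\lfloor\tau/2\rfloor$ and $m=\lfloor(\log n)/250\rfloor$. For small enough $c$ in the theorem, $\nu\le m^2$. Define $\hat{\mathcal E}(t)=\sum_j\mathsf p_j\hat M_j$, with $\mathsf p$ from Lemma 6. There are three errors.

1. Replacing $\hat M_j$ by $M_j$ costs at most $C\,144^mn^{-1/25}M_0\le Cn^{-1/50}\tau\mathcal F(t)\le C\mathcal F(t)/\tau$.
2. Replacing $w\,\mathsf p(w)$ by $w^{2\nu+1}$ costs at most $Ce^{-m^2/(8\nu)}\mathcal F(t)$, because $w/(1+\nu(1-w))=1/(1+(\nu+1)x)$.
3. Replacing $(1+x)^{-2\nu-1}$ by $e^{-\tau x}$ costs at most $C\mathcal F(t)/\tau$. Their difference is at most $(x+\tau x^2)e^{-(\tau-1)x/2}$ for $x\le1$, and at most $(1+x)^{1-\tau}$ for $x\ge1$. Both bounds are at most $C/(\tau(1+\tau x))$. □

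## C MATCHED MOMENTS ARE INVISIBLE

*Proof of Theorem 4.* We differentiate along a path between the targets. Each matched moment permits one integration by parts, and each integration gains a small constant factor. Put
$$m=\lceil\log n\rceil,\qquad d=C_0n,\qquad d'=d-n-1,\qquad \epsilon=\sqrt{n/d'},$$
where $C_0\ge4$ is chosen at the end.

**Step 1: reduction.** The modes outside $\mathcal R\cup\mathcal S$ are independent of the rest and contribute identically under both targets, so we discard them. By Haar invariance, the law of the remaining features given their Gram matrix and the labels does not depend on the target. It suffices to compare Gram matrices and labels. Rescale so that $\lambda_0=1$.

Choose an orthonormal basis of $\mathbb R^{\mathcal R}$ in which $\beta_{\mathcal R}$ is a multiple of the first vector. In this basis the latent variables form a standard Gaussian matrix $[y_0,Y_0]$, with $Y_0\in\mathbb R^{n\times d}$. Let $\Lambda\succeq I$ be the lower $d\times d$ block of the covariance, and let $h$ be its off-diagonal column. Put
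$$\omega=\Lambda^{-1}h,\qquad Y=Y_0+y_0\omega^\top,\qquad W=Y\Lambda Y^\top.$$
Then $\|\omega\|\le2$. Completing the square shows that $\mathcal R$ contributes $W$ plus a multiple of $y_0y_0^\top$ to the Gram matrix. It contributes a multiple of $y_0$ to the labels.

Let $Z$ be the standard Gaussian matrix of the modes in $\mathcal S$, and let $J=\operatorname{diag}(\lambda_k)_{k\in\mathcal S}\preceq I$. By sign symmetry, we may assume that both targets are nonnegative on $\mathcal S$. They have equal norms there, and if this norm is zero there is nothing to prove. Normalize them to unit vectors $b(0)$ and $b(1)$. We must compare the laws of
$$(y_0,G,y),\qquad G=W+ZJZ^\top,\qquad y=Zb,$$
at the two ends of the path $b_k(s)^2=(1-s)b_k(0)^2+s\,b_k(1)^2$. Along this path $\|\dot b\|^2\le1/(2\min(s,1-s))$. Together with the moment condition, this gives
$$\int_0^1\|\dot b\|\,ds\le2,\qquad \dot b^\top J^jb=0\quad(0\le j\le m). \tag{4}$$

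**Step 2: integration by parts in the reservoir.** This step is a variant of the identity of Haff (1979). For a symmetric matrix $S$, let $\partial_S$ denote differentiation along the vector field $\delta Y=\frac12SW^{-1}Y$, with $y_0$ and $Z$ fixed. Then $\partial_SW=S$.

The divergence of this field is $\frac{d'}2\operatorname{tr}(SW^{-1})$. Indeed, differentiating the factor $Y$ gives the coefficient $d/2$, and the two terms in the derivative of $W^{-1}$ give $-n/2$ and $-1/2$. Gaussian integration by parts therefore yields
$$\mathbb E_{Y_0}\partial_Sf=\mathbb E_{Y_0}[f\operatorname{tr}(S\Sigma)],\qquad \Sigma=\tfrac12W^{-1}(YY_0^\top-d'I).$$

Let $\varphi(y_0,G,y)$ be smooth and compactly supported, with $|\varphi|\le1$. Write $\nabla\varphi$ for its symmetric gradient in $G$, and put $S_{ij}=e_ie_j^\top+e_je_i^\top$. Since $\partial_{S_{ij}}\varphi=2(\nabla\varphi)_{ij}$, an $n\times n$ matrix function $\Psi(y_0,Y)$ satisfies
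$$\mathbb E_{Y_0}[2\nabla\varphi\,\Psi]=\mathbb E_{Y_0}[\varphi\,\mathcal T\Psi],\qquad(\mathcal T\Psi)_{jl}=\big((\Sigma+\Sigma^\top)\Psi\big)_{jl}-\sum_i\partial_{S_{ij}}\Psi_{il}. \tag{5}$$
We use this only for polynomials in $y_0,Y,W^{-1}$ of degree $O(\log n)$. Step 4 shows that $\|W^{-1}\|$ has finite moments up to order $n$. A smooth cutoff in $\operatorname{tr}W^{-1}$ and dominated convergence then justify (5).

**Step 3: using the moments.** Along $\delta Z=e_iv^\top$ we have $\delta G=e_i(ZJv)^\top+(ZJv)e_i^\top$ and $\delta y=\langle v,b\rangle e_i$. Suppose that $v$ is orthogonal to $b$ and to a vector $u$. Integrating by parts in $Zv$ and then applying (5) gives
$$\mathbb E[\varphi\,(Zv)^\top\Psi Zu]=2\,\mathbb E[(ZJv)^\top\nabla\varphi\,\Psi Zu]=\mathbb E[\varphi\,(ZJv)^\top(\mathcal T\Psi)Zu]. \tag{6}$$
The same calculation in the direction $b$, using $\dot b\perp b$, gives
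$$\frac d{ds}\mathbb E\varphi=\mathbb E[(Z\dot b)^\top\nabla_y\varphi]=\mathbb E\big[\varphi\,\big\{(Z\dot b)^\top Zb-(Z\dot b)^\top(\mathcal TI)ZJb\big\}\big].$$
By (4), the vectors $J^j\dot b$ with $j<m$ are orthogonal to both $b$ and $Jb$. We may thus apply (6) $m$ times to each term. Since $Z$ is independent of $(y_0,Y)$ and $\|J\|\le1$,
$$\Big|\frac d{ds}\mathbb E\varphi\Big|\le n\|\dot b\|\,\big(\mathbb E\|\mathcal T^mI\|+\mathbb E\|\mathcal T^{m+1}I\|\big). \tag{7}$$

**Step 4: the iterates of $\mathcal T$ decay geometrically.** We track words in matrices, as in Schwinger–Dyson expansions (Guionnet & Maurel-Segala, 2006). The four *letters* are
$$P=d'W^{-1},\qquad Q=\frac{YY^\top-d'I}{\sqrt{nd'}},\qquad R=\frac{Y\omega y_0^\top}{\sqrt{nd'}},\qquad R^\top.$$
There is an absolute $\theta\ge1$, independent of $C_0$, such that
$$\mathbb E\max(\|P\|,\|Q\|,\|R\|)^D\le\theta^D\qquad(D\le n). \tag{8}$$
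For $Q$ and $R$, use that all singular values of $Y_0$ lie within $\sqrt n+\tau$ of $\sqrt d$ with probability at least $1-2e^{-\tau^2/2}$. The vectors $y_0$ and $Y_0\omega$ have norms $O(\sqrt n)$ in $L^{2n}$.

For $P$, projecting away the direction $\omega$ gives $W\succeq YY^\top\succeq XX^\top$, where $X$ is an $n\times(d-1)$ standard Gaussian matrix. For $\tau\ge1$, its pseudoinverse has norm at most $e\tau\sqrt{d-1}/(d-n)$ except with probability $\tau^{-(d-n)}$ (Halko et al., 2011, Proposition 10.4). Integrating these tails proves (8).

Direct calculation gives $\Sigma=\frac\epsilon2P(Q-R)$ and
$$\partial_SP=-\frac{\epsilon^2}nPSP,\qquad \partial_SR=\frac{\epsilon^2}{2n}SPR,\qquad \partial_SQ=\frac\epsilon{2n}\big[SP(I+\epsilon Q)+(I+\epsilon Q)PS\big].$$
So the derivative of a letter is $\epsilon/n$ times a combination of terms $VSV'$. The words $V,V'$ have total length at most two, and the coefficients have absolute sum at most two. The sum over $i$ in (5) is evaluated by
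$$\sum_i(US_{ij}U')_{il}=\big(\operatorname{tr}(U)\,U'+U^\top U'\big)_{jl},\qquad \sum_i\operatorname{tr}(US_{ij})\,U'_{il}=\big((U+U^\top)U'\big)_{jl}. \tag{9}$$

A *monomial* is an expression $U_0\prod_{t\ge1}(n^{-1}\operatorname{tr}U_t)$ in words $U_t$. Its degree $D$ is the total number of letters, and its *weight* is $2^{|U_0|}\theta^D$. The weight of a formal linear combination is the sum of the weights times the absolute coefficients. By (8), the weight bounds the expected operator norm.

The operator $\mathcal T$ sends a monomial to a combination of monomials of degree at most $D+2$. Relative to the original weight, the terms contribute as follows.

1. Multiplication by $\Sigma+\Sigma^\top$ contributes at most $2\epsilon(2\theta)^2=8\theta^2\epsilon$.
2. Suppose the derivative hits letter $j+1$ of $U_0$. The term $\operatorname{tr}(U)U'$ in (9) cancels the factor $1/n$ and moves the first $j$ letters into a trace. These terms contribute at most $\sum_{j\ge0}2\epsilon\cdot2\theta\cdot2^{-j}=8\theta\epsilon$.
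3. The accompanying terms $U^\top U'$ contribute at most $4\theta\epsilon D/n$.
4. If the derivative hits a trace, the letters of that trace join $U_0$. These terms contribute at most $8\theta\epsilon D2^D/n^2$.

For $D\le2m+2$ and large $n$, we have $D\le n$ and $D2^D\le n^2$. Each application of $\mathcal T$ then multiplies the weight by at most $28\theta^2\epsilon$. Choose $C_0$ so that this is at most $e^{-3}$.

Both expectations in (7) are now at most $n^{-3}$. Integrating with (4), the two values of $\mathbb E\varphi$ differ by at most $4n^{-2}$. Taking the supremum over $\varphi$ proves the theorem. □

## D PROOFS OF THEOREM 1 AND COROLLARY 2

### D.1 Upper bounds

In each part, $n$ is a large constant multiple of the claimed order.

**Loss curve.** Let $m=\lfloor c_1\log N\rfloor$, $h=\lfloor n/(4mB)\rfloor$ and $w_k=e^{-2\gamma h\lambda_k}$. For $0\le j\le2m$, Lemma 5 and $a>\zeta$ show that the observation at step $(2m+j)h$ equals
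$$\frac1{1-\chi}\sum_k\beta_k^2w_k^{2m+j}+O(N^{-\zeta-c}).$$
Choose $c_1$ so that $9^m\le N^{c/2}$. Combining these observations with the coefficients of Lemma 6 estimates $\mathcal E(t)/(1-\chi)$ at $t=4\gamma h(m+\nu)$. As $\nu$ varies, these times form a grid of spacing $o(N)$.

For $w=e^{-x}$ we have $w/(1+\nu(1-w))\le1/(1+\nu x)$. The error is therefore at most
$$Ce^{-m^2/(8\nu)}\mathcal F(2\gamma h\nu)+o(N^{-\zeta}).$$
On $\mathcal I$ we have $h\nu\asymp N$, so $m^2/\nu\asymp mn/N$ is a large multiple of $\log(1/\delta)$. Now apply (U).

**Spectral probe.** The choice $\kappa=Cn^{-q}$ satisfies the condition of Theorem 3. On $\mathcal I$ we have $\kappa t\to\infty$, and $\log^2n/(\kappa t)$ is a large multiple of $\log(1/\delta)$. Thus $\hat{\mathcal E}$ has relative error at most $c\delta$ with probability $1-o(1)$.

It remains to estimate $\chi$. Insert $\min(\hat\lambda_i,A)$ into its definition. The summand is Lipschitz on $[0,A]$ and vanishes at zero, so Lidskii's inequality bounds the error by a constant times the trace norm $\|\hat H-H\|_1$. This norm tends to zero in mean, uniformly on $\mathcal P$, by truncation to finitely many modes and the law of large numbers. Apply (U), and note that $n_{\rm data}\le n_{\rm spec}$.

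**Known covariance.** The forecaster can now whiten the features and recover the latent vector $z^{(i)}$ of each token. Call $\{k:\lambda_k\ge A(n/4)^{-q}\}$ the head. It has at most $n/4$ modes and contains all $k\le cn$.

Fit least squares on the head using half of the tokens, and let $b$ be $\beta$ minus the fitted vector. The remaining modes act as independent Gaussian noise of variance $O(n^{1-p})$. The risk formula for Gaussian least squares gives $\mathbb E\|b\|^2\le Cn^{1-p}$.

On the other half, compute the residuals $r_i=\langle z^{(i)},b\rangle$. With $D_t=\operatorname{diag}(1-e^{-t\lambda_k})$, set
$$\hat{\mathcal E}(t)=\operatorname*{avg}_i\,r_i^2-\operatorname*{avg}_{i\ne j}\,r_ir_j\langle z^{(i)},D_tz^{(j)}\rangle.$$
Given $b$, its mean is $\sum_kb_k^2e^{-t\lambda_k}$. This differs from $\mathcal E(t)$ only on the head. There $e^{-t\lambda_k}$ is superpolynomially small for $t\in\mathcal I$, because $n^q\le N^{1-c}$.

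Since $\mathbb E[r^2zz^\top\mid b]\preceq3\|b\|^2I$, Hoeffding's decomposition bounds the conditional variance by
$$C\|b\|^4\Big(\frac1n+\frac{\|D_t\|_F^2}{n^2}\Big)\le\frac{C\|b\|^4N^{1/q}}{n^2}.$$
The same bound holds for $t\,\hat{\mathcal E}'(t)$. Integrating over $\mathcal I$ gives
$$\mathbb E\sup_{\mathcal I}|\hat{\mathcal E}-\mathcal E|\le Cn^{-p}N^{1/(2q)},$$
which is a small multiple of $\delta N^{-\zeta}$. Since $\chi$ is known, Markov's inequality and (U) finish the proof.

### D.2 The hard tasks

Let $\lambda_k=k^{-q}$, and set
$$m=\lceil(1+8a)\log N\rceil,\qquad \lambda_*=\frac{C_2}{N\log(1/\delta)},\qquad \mathcal U=\{2,3\}\cup\{i^2:1\le i\le m\}.$$
For $u\in\mathcal U$, let $I_u=\{k:\lambda_k/\lambda_*\in[u,u+\frac12]\}$. These sets are disjoint. For large $N$ they are nonempty, and $k^{-p}|I_u|\asymp\lambda_*^\zeta u^{\zeta-1}$ for $k\in I_u$.

Draw $k_u\in I_u$ uniformly and independently, and put $x_u=\lambda_{k_u}/\lambda_*$. Define
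$$w_u=x_u\prod_{u'\ne u}\frac{x_{u'}}{x_{u'}-x_u},\qquad \nu_k=\mathbb E[w_u\mathbf 1_{k_u=k}]\quad(k\in I_u),$$
and let $\nu_k=0$ for all other $k$.

**Lemma 8.** *Let $\psi(\tau)=\sum_k\nu_ke^{-\tau\lambda_k/\lambda_*}$. For large $N$:*

*(a) $\lambda_*^\zeta|\nu_k|\le Ck^{-p}$.*

*(b) $\sum_k\nu_k\lambda_k^j=0$ for $0\le j\le m$.*

*(c) $|\sum_k\nu_kr(\lambda_k)^s|\le e^{-m/4}$ for integers $0\le s\le1/(48\gamma m\lambda_*)$.*

*(d) $e^{-32/\tau}\le\psi(\tau)\le\frac32$ and $\psi'(\tau)\ge-\frac32\psi(\tau)$ for $0<\tau\le1$.*

*Proof. Part (a).* First suppose that $x_u=u$ for all $u$. The identity
$$\prod_{j\le m,\,j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(m!)^2}{(m-i)!\,(m+i)!}\le2$$
gives $|w_u|\le12u/|(u-2)(u-3)|\le C/u$ for $u=i^2$. For $u=2,3$, the product converges as $m\to\infty$ and is bounded. Moving each node up by at most $\frac12$ changes the weights by bounded factors, because $\sum_u1/u$ and $\sup_u\sum_{u'\ne u}1/|u'-u|$ are bounded. Hence $|\nu_k|\le C/(u|I_u|)$, which gives (a).

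*Parts (b) and (c).* For an entire function $h$, the residue theorem gives
$$\sum_uw_uh(x_u)=\frac{(-1)^{m+1}}{2\pi i}\oint_{|x|=6m^2}h(x)\prod_u\frac{x_u}{x-x_u}\,dx.$$
There are $m+2$ factors, so the integral vanishes for polynomials of degree at most $m$. On the contour, each factor has modulus at most $\frac12$. For $h(x)=r(\lambda_*x)^s$, we have $|h(x)|\le e^{2\gamma s\lambda_*|x|}\le e^{m/4}$ there. The sum is thus at most $6m^22^{-m}e^{m/4}\le e^{-m/4}$. Now average over the nodes.

*Part (d).* The function $f(\tau)=\sum_uw_ue^{-\tau x_u}$ is the density of a sum $S$ of independent exponentials with rates $x_u$. Conditioning on all summands except the one with rate $x_1\in[1,\frac32]$ gives
$$f\le\tfrac32,\qquad f'\ge-\tfrac32f,\qquad f(\tau)\ge e^{-3/2}\,\mathbb P(S\le\tau)\quad(\tau\le1).$$
Moreover, $\mathbb Ee^{-\sigma S}\ge\prod_u(1+\sigma/u)^{-1}\ge e^{-5\sqrt\sigma}$, because $\sum_i\log(1+\sigma/i^2)\le\pi\sqrt\sigma$. Hence $\mathbb P(S\le\tau)\ge e^{-5\sqrt\sigma}-e^{-\sigma\tau}$. Take $\sqrt\sigma=6/\tau$ and average over the nodes. □

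Define three nonnegative targets by
$$(\beta^0_k)^2=k^{-p},\qquad(\beta_k^\pm)^2=k^{-p}\pm c_3\lambda_*^\zeta\nu_k.$$
By (a), a small constant $c_3$ keeps $k^p(\beta^\pm_k)^2$ in $[A^{-1},A]$. Choose $C_2$ large, and then $\delta_0$ small, so that $\lambda_*t\le\zeta/3$ and $e^{-32/(\lambda_*t)}\ge\sqrt\delta$ on $\mathcal I$. By (d),
$$\pm\big(\mathcal E^\pm(t)-\mathcal E^0(t)\big)=c_3\lambda_*^\zeta\psi(\lambda_*t)\ge\frac{c\sqrt\delta}{\log(1/\delta)}N^{-\zeta}\qquad(t\in\mathcal I). \tag{10}$$
For small $\delta_0$, (L) shows that no forecast is $\delta$-accurate for both $\beta^0$ and $\beta^+$.

### D.3 Lower bounds

A forecaster can ignore tokens and loss values. It therefore suffices to take $n$ equal to a small constant multiple of each claimed order.

**Loss curve.** The three tasks share the coefficients $\pi_j$ in (2). By Lemma 8(c),
$$|\ell_s^\pm-\ell_s^0|\le\frac{e^{-m/4}}{1-\chi}\le N^{-a}\qquad\text{for }s\le\frac1{48\gamma m\lambda_*}\asymp\frac{N\log(1/\delta)}{\log N}.$$
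So $(\ell^0_s)$ is an admissible observation for all three tasks. No forecaster succeeds on both $\beta^0$ and $\beta^+$ with probability $2/3$.

**Full data.** Apply Theorem 4 with $\mathcal S=\bigcup_uI_u$ and $\lambda_0=2m^2\lambda_*$. The number of eigenvalues in $[\lambda_0,2\lambda_0]$ is of order
$$\lambda_0^{-1/q}\asymp\big(N\log(1/\delta)/\log^2N\big)^{1/q},$$
so the reservoir exists. Lemma 8(b) supplies the moments, since $m\ge\lceil\log n\rceil$. The data laws under any two of the three targets are therefore within $1/n$ in total variation. Token costs do not depend on the eigenvectors. A forecaster that succeeds with probability $2/3$ on every task would force this distance to be at least $1/3$.

**Known covariance.** Fix the eigenvectors and let $\lambda_k=k^{-q}$. Take the dyadic blocks $\mathcal B_0,\mathcal B_1,\mathcal B_2$ whose sizes are $K_0\in[4n,8n)$, $K_1\in[N^{1/q},2N^{1/q})$ and $K_2=4K_1$. They are distinct for large $N$. Put $E_i=\sum_{k\in\mathcal B_i}k^{-p}$ and $\eta=C_3\delta$.

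Outside these blocks, set $\beta_k=k^{-p/2}$. Within each block, draw i.i.d. centered Gaussian coefficients. Their total variances are $(E_0,E_1,E_2)$ under one prior and $(E_0,E_1-\eta E_2,E_2+\eta E_2)$ under the other. For small $\delta_0$, the task lies in $\mathcal P$ with probability $1-o(1)$.

The two mean curves differ on $\mathcal I$ by at least
$$\eta E_2\big(e^{-t(4K_1)^{-q}}-e^{-t(2K_1)^{-q}}\big)\ge c\eta N^{-\zeta}.$$
With probability $1-o(1)$, each random curve is within $o(N^{-\zeta})$ of its mean throughout $\mathcal I$, by the law of large numbers and monotonicity. For large $C_3$, (L) shows that a successful forecaster would force the data laws to have total variation distance at least $1/3-o(1)$.

Given the features, the labels are Gaussian under both priors, with the same mean and with covariances $\Omega$ and $\tilde\Omega$. Let $Z_i$ be the latent matrix of $\mathcal B_i$. With probability $1-o(1)$, both covariances dominate $E_0Z_0Z_0^\top/K_0\succeq E_0I/16$. Their difference satisfies
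$$\Delta=\eta E_2\Big(\frac{Z_2Z_2^\top}{K_2}-\frac{Z_1Z_1^\top}{K_1}\Big),\qquad \mathbb E\|\Delta\|_F^2\le\frac{C\eta^2E_2^2n^2}{K_1}.$$
The symmetrized relative entropy of the two Gaussians is $\frac12\operatorname{tr}(\Omega^{-1}\Delta\tilde\Omega^{-1}\Delta)$. Pinsker's inequality bounds the total variation distance by $C\delta n^pK_1^{1/2-p}+o(1)$. For our choice of $n$ this is below $1/4$, which completes the proof of Theorem 1. □

### D.4 Ranking

*Proof of Corollary 2.* For the upper bounds, forecast both costs to accuracy $\delta/4$. The first two forecasters of Appendix D.1 succeed with probability $1-o(1)$.

For the lower bounds, use $\beta^\pm$, with $\mathcal I$ chosen to cover both configurations. Appendix D.3 shows that these tasks cannot be distinguished, so it remains to show that they order the configurations oppositely.

A Riemann sum gives $\mathcal E^0(t)=(c_0+o(1))t^{-\zeta}$ on $\mathcal I$, for a constant $c_0>0$. Hence
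$$\mathcal E^\pm(t)=c_0t^{-\zeta}\big(1\pm\rho(t)+o(1)\big),\qquad \rho(t)=\frac{c_3}{c_0}(\lambda_*t)^\zeta\psi(\lambda_*t).$$
For small $\delta_0$, Lemma 8(d) and (10) give
$$\frac{c\sqrt\delta}{\log(1/\delta)}\le\rho\le\frac12,\qquad \frac{d\log\rho}{d\log t}\ge\zeta-\tfrac32\lambda_*t\ge\frac\zeta2.$$
Let $t_i^\pm$ be the value of $t_*$ for configuration $i$. Since $\chi_1<\chi_2$, Lemma 5 gives $t_2^\pm\ge(1+c)t_1^\pm$, and so $\rho(t_2^\pm)\ge(1+c')\rho(t_1^\pm)$. The tie condition gives
$$\frac{T_2^\pm}{T_1^\pm}=\Big(\frac{1\pm\rho(t_2^\pm)}{1\pm\rho(t_1^\pm)}\Big)^{1/\zeta}+o(1).$$
For small $\delta$, this ratio exceeds $1+\delta$ under $\beta^+$ and is below $1/(1+\delta)$ under $\beta^-$. □
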